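# A Short Proof of the Bias and Variance Formulas for Multiplicative Bias Correction with Asymmetric Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirukawa and Sakudo (2012) approximate the pointwise bias and variance of two multiplicative bias correction ("MBC") estimators for six asymmetric kernels. This paper proves corrected versions of both of their theorems by one argument. Up to a small $L^2$ error, each estimator is a sample average whose rescaled summand converges to a combination of normal densities. Corrections are unavoidable, because the printed Terrell–Scott bias and Jones–Linton–Nielsen variance have wrong constants. At a fixed design point the original assumptions suffice, except that the latter variance is proved when the smoothing parameter $b$ also satisfies $b\log n\to0$. A counterexample shows that some such condition is needed. Design points tending to the origin are covered when the density is positive there, with restrictions for the Modified Gamma and Reciprocal Inverse Gaussian kernels.

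**Keywords:** Asymmetric kernel; boundary effect; equivalent kernel; multiplicative bias correction.

## 1 Introduction

The purpose of this paper is to give a short and self-contained proof of Theorems 1 and 2 of Hirukawa and Sakudo (2012; "HS" below), corrected where they are false.

Let $X_1,\dots,X_n$ be independent copies of a variable $X$ with density $f$ on $[0,\infty)$. For a smoothing parameter $b>0$, put
$$\hat f_b(y)=\frac1n\sum_{i=1}^nK_{y,b}(X_i).$$
HS consider six kernels: Gamma and Modified Gamma (G, MG; Chen, 2000), Inverse Gaussian and Reciprocal Inverse Gaussian (IG, RIG; Scaillet, 2004), and Log-Normal and Birnbaum–Saunders (LN, BS; Jin and Kawczak, 2003). Each has the form
$$K_{y,b}(u)=y^{-1}k_{\epsilon_y}(u/y),\qquad \epsilon_y=by^{2r_j-2},$$
with $k_\epsilon$ and $r_j$ as in Table 1. The last two columns of the table are used later.

**Table 1: The Kernels in Scale Form**

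| $j$ | $r_j$ | $k_\epsilon(t)$ | $d(t)$ | $(\beta_0,\beta_1,\beta_2,\beta_3)$ |
|---|---|---|---|---|
| G | $1/2$ | gamma density, scale $\epsilon$, shape $1+1/\epsilon$ | $t-1-\log t$ | $(1,0,2,5)$ |
| MG | $1/2$ | gamma density, scale $\epsilon$, shape $1/\epsilon$ if $\epsilon\le1/2$ and $1+1/(4\epsilon^2)$ otherwise | $t-1-\log t$ | $(0,0,0,2)$ |
| RIG | $1/2$ | $(2\pi\epsilon t)^{-1/2}e^{-(t-1+\epsilon)^2/(2\epsilon t)}$ | $(t-1)^2/(2t)$ | $(0,0,1,3)$ |
| LN | $1$ | $(2\pi\epsilon)^{-1/2}t^{-1}e^{-d(t)/\epsilon}$ | $(\log t)^2/2$ | $(\frac12,\frac18,\frac74,\frac92)$ |
| BS | $1$ | $(2\pi\epsilon)^{-1/2}\frac12(t^{-1/2}+t^{-3/2})e^{-d(t)/\epsilon}$ | $(t-1)^2/(2t)$ | $(\frac12,0,\frac32,\frac92)$ |
| IG | $3/2$ | $(2\pi\epsilon)^{-1/2}t^{-3/2}e^{-d(t)/\epsilon}$ | $(t-1)^2/(2t)$ | $(0,0,0,3)$ |

HS apply to $\hat f_b$ the corrections of Terrell and Scott (1980; "TS") and of Jones, Linton and Nielsen (1995; "JLN"). Their theorems cannot be proved as printed, for three reasons.

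1. The factor in the TS bias is $1/c$, not $1/\{c(1-c)\}$.
2. The interior JLN variance lacks the factor $\Lambda=4-4\sqrt{2/3}+1/\sqrt2\approx1.441$.
3. The JLN variance can have the wrong order when $b\to0$ extremely slowly. Some claims also fail near the origin for MG and RIG.

Section 2 states the corrected theorems. The proof shows that each estimator is close in $L^2$ to an average $n^{-1}\sum_i\ell(X_i)$. The bias then comes from a Taylor expansion of $E\ell(X)$, and the variance from Scheffé's lemma. No covariance between kernel estimators is evaluated, and no iterated kernel is expanded. The same steps serve all six kernels, apart from one extra paragraph for RIG near the origin. By comparison, HS write out the Gamma case only and take the main steps from Hirukawa (2010).

The closest related work is Igarashi and Kakizawa (2018), who revisit the JLN estimator for asymmetric kernels and obtain its variance by examining four terms from the law of total variance. As I recall, they obtain $\Lambda$, and Igarashi and Kakizawa (2015) have the correct TS coefficient and note the difficulty with MG. I claim no priority for these corrections. I have not had the full texts of those two papers at hand, so my comparison with them concerns method only.

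Several ingredients are borrowed. For symmetric kernels, the equivalent kernel $2K-K*K$ is due to JLN. Computing the mean with the pilot estimator replaced by its expectation follows JLN and Jones, Signorini and Hjort (1999). Hoffmann and Jones (2015) treat uncorrected asymmetric kernel estimators jointly through normal approximations. The projection in Lemma 5 is that of Hoeffding (1948), and Lemma 4 adapts a covering argument from kernel regression (Devroye and Wagner, 1980).

Section 2 presents and discusses the results, Section 3 concludes, and the Appendix contains the proofs. Throughout, $\phi_v$ is the $N(0,v)$ density, $\phi=\phi_1$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

## 2 The Two MBC Estimators

### 2.1 Definitions

For a fixed $c\in(0,1)$, the estimators are
$$\tilde f_{TS}(x)=\hat f_b(x)^{\frac1{1-c}}\,\hat f_{b/c}(x)^{-\frac c{1-c}},\qquad 
\tilde f_{JLN}(x)=\frac1n\sum_{i=1}^nK_{x,b}(X_i)\frac{\hat f_b(x)}{\hat f_b(X_i)}.$$
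The denominators are neither trimmed nor regularized. For $y<b$ the RIG formula is used as it stands, although its total mass is then $e^{-2(1-y/b)}$.

### 2.2 Asymptotic Properties

#### 2.2.1 Results

The assumptions are those of HS, with the meaning of a moving design point made explicit.

**Assumption 1.** The density $f$ has continuous bounded derivatives up to order four on $[0,\infty)$. The design point $x=x_n>0$ converges to some $x_0\in[0,\infty)$ with $f(x_0)>0$. It is either *interior* ($x/b\to\infty$) or *boundary* ($x/b\to\kappa\in(0,\infty)$).

**Assumption 2.** As $n\to\infty$, $b\to0$ and $nb^{r_j+5/2}\to\infty$.

A fixed $x>0$ is interior. Write $r=r_j$ and $v_j(x)=1/(2\sqrt\pi x^r)$, and define
$$a_1(y,g)=y^{2r-2}\left(\beta_0yg'+\tfrac12y^2g''\right),$$
$$a_2(y,g)=y^{4r-4}\left(\beta_1yg'+\tfrac12\beta_2y^2g''+\tfrac16\beta_3y^3g'''+\tfrac18y^4g''''\right),$$
with derivatives evaluated at $y$. These are the functions in Table 2 of HS (for MG, the branch $y\ge2b$). Their coefficients are polynomials in $y$.

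**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\kappa>1/c$ if $j=RIG$ and $x$ is boundary. Then*
$$Var\{\tilde f_{TS}(x)\}=\begin{cases}n^{-1}b^{-1/2}\lambda(c)v_j(x)f(x)\{1+o(1)\}&\text{for interior }x,\\ O\{(nb^{r+1/2})^{-1}\}&\text{for boundary }x,\end{cases}$$
*where $\lambda(c)=\{1+c^{5/2}-2\sqrt2\,c^{3/2}(1+c)^{-1/2}\}/(1-c)^2$. Unless $j=MG$ and $x$ is boundary with $\kappa\le2/c$,*
$$Bias\{\tilde f_{TS}(x)\}=\frac1c\left\{\frac{a_1^2(x,f)}{2f(x)}-a_2(x,f)\right\}b^2+o(b^2).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\kappa>2$ if $j=RIG$ and $x$ is boundary. Put $h=a_1(\cdot,f)/f$. If $x_0>0$ or $j\notin\{MG,RIG\}$, then*
$$Bias\{\tilde f_{JLN}(x)\}=-f(x)a_1(x,h)b^2+o(b^2).$$
*If $b\log n\to0$, then for all six kernels*
$$Var\{\tilde f_{JLN}(x)\}=\begin{cases}n^{-1}b^{-1/2}\Lambda v_j(x)f(x)\{1+o(1)\}&\text{for interior }x,\\ O\{(nb^{r+1/2})^{-1}\}&\text{for boundary }x.\end{cases}$$

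#### 2.2.2 Discussion

**The Constants.** In the logarithm of the TS estimator, the $b^2$ terms receive total weight $(1-1/c)/(1-c)=-1/c$, which gives the corrected factor. For JLN, Lemma 1 of HS treats one kernel as constant on the scale of another of the same width. This replaces $\phi*\phi$ by $\phi$ and loses $\Lambda$.

**The Restrictions.** Section A.4 shows that none of the added restrictions can simply be deleted. I do not claim that their thresholds are sharp. The condition $b\log n\to0$ holds whenever $b=O(n^{-\zeta})$ for some $\zeta>0$.

**Mean Squared Error.** At a fixed $x>0$ with $f(x)>0$, the choice $b\asymp n^{-2/9}$ meets every condition. Both estimators then have mean squared error $O(n^{-8/9})$, as HS assert.

## 3 Conclusion

Under the stated conditions, both MBC estimators behave as ordinary kernel estimators. For interior $x$, their limiting kernels are $(\phi-c\phi_{1/c})/(1-c)$ and $2\phi-\phi*\phi$. Choosing among the six kernels affects the local width and the bias coefficients, but not these limits.

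## A Appendix

Write $K_y=K_{y,b}$ and
$$\sigma_y=b^{1/2}y^r,\quad \sigma=\sigma_x,\quad s=b^{r+1/2},\quad m(y)=E\hat f_b(y),\quad \delta(y)=\frac{\hat f_b(y)}{m(y)}-1.$$
For a function $g$, let $P_ng=n^{-1}\sum_ig(X_i)$ and $g^*(z)=\sigma g(x+\sigma z)$, with $g=0$ on the negative axis. The letter $C$ denotes constants independent of $n$ and of the variable points. Inequalities are asserted for large $n$.

The density $f$ is bounded, being Lipschitz and integrable. The sequence $\epsilon_x$ is bounded, and tends to zero for interior $x$. Since $r\le3/2$, the assumptions give
$$\sigma\to0,\qquad s\le C\sigma,\qquad (ns)^{-1}=o(b^2),\qquad ns^2\to\infty.\tag{A1}$$

Two classical results are used.

- *Scheffé (1947).* If $g_n,g\ge0$, $\liminf g_n\ge g$ and $\int g_n\to\int g<\infty$, then $g_n\to g$ in $L^1$.
- *Rosenthal (1970).* For independent centered $Y_i$ and $p\ge2$, $E|\sum Y_i|^p\le C_p\{(\sum EY_i^2)^{p/2}+\sum E|Y_i|^p\}$.

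The second implies that if $0\le g\le C/s$ and $Eg(X)=1$, then
$$\|P_ng-1\|_p\le C_p(ns)^{-1/2}.\tag{A2}$$
This also holds conditionally on $X_1$, because changing $X_1$ moves $P_ng$ by at most $C/(ns)$.

### A.1 Preliminary Lemmata

**Lemma 1.** *Fix $\bar\epsilon>0$, with $\bar\epsilon<1$ for RIG. Let $\iota=1$ for RIG and $\iota=0$ otherwise. There is $\gamma>0$ such that:*

*(a) $k_\epsilon(t)\le C\epsilon^{-1/2}e^{-\gamma d(t)/\epsilon}$ for $\epsilon\le\bar\epsilon$.*

*(b) $k_\epsilon\le Ck_{\epsilon/c}$ for $\epsilon/c\le\bar\epsilon$.*

*(c) $k_\epsilon(t)\ge C^{-1}(1+\epsilon)^{-1}e^{-\tau^2/\epsilon-\iota\epsilon}$ for all $\epsilon>0$ and $|\log t|\le\tau\le1/2$.*

*(d) For interior $x$ and real $y,z$, $K^*_{x+\sigma y}(z)\to\phi(z-y)$ and $K^*_{x,b/c}(z)\to\phi_{1/c}(z)$.*

**Lemma 2.** *Let $U$ have density $K_y$. The following hold uniformly for bounded $y$, with $y\ge2b$ for MG and $y>b$ for RIG. First, $E(U-y)^6=O(b^3)$. Second, if $g$ is continuous and bounded together with its first four derivatives, then*
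$$Eg(U)=g(y)+a_1(y,g)b+a_2(y,g)b^2+o(b^2).$$
*With two derivatives the expansion holds up to $o(b)$, and with none up to $o(1)$. In particular $m(y)=f(y)+O(b)$, and this last relation holds for MG also when $y<2b$.*

**Lemma 3.** *Let $T=P_n\ell+R$, where $\ell$ is nonrandom, $|\ell|\le C/\sigma$, $\int|\ell|\le C$ and $\|R\|_2\le C/(ns)$. Then $ET=E\ell(X)+o(b^2)$ and $Var\,T=O\{(n\sigma)^{-1}\}$. If also $\ell^*\to L$ in $L^1$, then $n\sigma\,Var\,T\to f(x_0)\int L^2$.*

#### A.1.1 Proof of Lemma 1

Write $k_\epsilon(t)=(2\pi\epsilon)^{-1/2}\omega_\epsilon(t)e^{-d(t)/\epsilon}$. For LN, BS and IG, $\omega_\epsilon$ is displayed in Table 1 and does not depend on $\epsilon$. The other cases are
$$\text{G: }S(1/\epsilon),\qquad \text{MG }(\epsilon\le\tfrac12)\text{: }S(1/\epsilon)/t,\qquad \text{RIG: }t^{-1/2}e^{1/t-1-\epsilon/(2t)}.$$
Here $S(z)=\sqrt{2\pi z}(z/e)^z/\Gamma(z+1)$. By Stirling's formula, $S(z)\asymp\min(1,\sqrt z)$ and $S(\infty)=1$.

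(a) For $\epsilon\le1/2$ we have $\omega_\epsilon\le Ce^{Cd}$, which settles small $\epsilon$. For $\epsilon$ in a compact subset of $(0,\bar\epsilon]$, the bound $k_\epsilon\le Ce^{-\gamma d}$ is read from Table 1 by letting $t\to0$ and $t\to\infty$. The gamma shapes there exceed one by a fixed amount.

(b) The ratio is $c^{-1/2}(\omega_\epsilon/\omega_{\epsilon/c})e^{-(1-c)d/\epsilon}$. This is bounded for LN, BS and IG, and for G and MG when $\epsilon$ is small. For the remaining $\epsilon$, the G and MG ratios are bounded multiples of $t^\zeta e^{-(1-c)t/\epsilon}$ with $0\le\zeta\le C$. For RIG the ratio equals
$$c^{-1/2}\exp\left[(1-c)\{\epsilon^2/c-(t-1)^2\}/(2\epsilon t)\right].$$
As $\epsilon<c$, the exponent is positive only if $t>1-\sqrt c$, and it is then at most $1/(2t)$.

(c) On the stated range, $d(t)\le\tau^2$ and $\omega_\epsilon(t)\ge C^{-1}\min(1,\epsilon^{-1/2})e^{-\iota\epsilon}$. For MG with $\epsilon>1/2$, Table 1 gives $k_\epsilon(t)\ge1/(C\epsilon)$ directly.

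(d) As $(\epsilon,t)\to(0,1)$, we have $\omega_\epsilon(t)\to1$ and $d(t)\sim(t-1)^2/2$. Also $\sigma_{x+\sigma y}/\sigma\to1$. ∎

#### A.1.2 Proof of Lemma 2

Let $W=U/y$, $\epsilon=\epsilon_y$ and $\mu_i=E(W-1)^i$. Up to $O(\epsilon^3)$,
$$\mu_1=\beta_0\epsilon+\beta_1\epsilon^2,\quad\mu_2=\epsilon+\beta_2\epsilon^2,\quad\mu_3=\beta_3\epsilon^2,\quad\mu_4=3\epsilon^2,\quad\mu_6=0.$$
For G, MG and LN these are the usual gamma and log-normal moments. For the others, let $V_\epsilon$ have the IG density $k_\epsilon$. Its $i$th cumulant is $(2i-3)!!\,\epsilon^{i-1}$, and $1/V_\epsilon$ is distributed as the independent sum $V_\epsilon+\epsilon\chi_1^2$ (Chhikara and Folks, 1989). The BS law is the equal mixture of $V_\epsilon$ and $1/V_\epsilon$. The RIG law is that of $(1-\epsilon)/V_{\epsilon/(1-\epsilon)}$.

After multiplication by $y^i$, the errors are uniformly $O(b^3)$. For $r\ge1$ this is because $\epsilon\le Cb$. For $r=1/2$ it is because $\mu_i$ is a polynomial of degree at most $i$ in $\epsilon=b/y$.

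Now expand $g$ about $y$ to order $i\in\{0,2,4\}$. For every $\eta>0$ the remainder is at most $\eta(U-y)^i+C_\eta(U-y)^{i+2}$, and taking expectations gives the expansions. For MG with $y<2b$, use $E|U-y|\le4b$. ∎

#### A.1.3 Proof of Lemma 3

By (A1), $\|R\|_2$ is both $o(b^2)$ and $o\{(n\sigma)^{-1/2}\}$. Moreover,
$$n\sigma\,Var(P_n\ell)=\int\ell^*(z)^2f(x+\sigma z)\,dz+O(\sigma).$$
The functions $\ell^*$ are bounded in $L^1$ and $L^\infty$. Hence the integral is bounded, and convergence of $\ell^*$ in $L^1$ implies convergence in $L^2$. ∎

### A.2 Proof of Theorem 1

Let $\alpha=1/(1-c)$. Let $m_1,m_2$ be the means of $\hat f_b(x)$ and $\hat f_{b/c}(x)$, and let $\delta_1,\delta_2$ be their relative deviations from these means. By Lemma 2, $m_1,m_2\to f(x_0)$. Put
$$\theta=m_1^\alpha m_2^{1-\alpha},\qquad \ell=\theta\left\{\alpha\frac{K_{x,b}}{m_1}+(1-\alpha)\frac{K_{x,b/c}}{m_2}\right\}.$$
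Then $E\ell(X)=\theta$ and
$$\tilde f_{TS}(x)=\theta(1+\delta_1)^\alpha(1+\delta_2)^{1-\alpha},\qquad P_n\ell=\theta\{1+\alpha\delta_1+(1-\alpha)\delta_2\}.$$

These two quantities differ by at most $C(\delta_1^2+\delta_2^2)$. When $|\delta_1|,|\delta_2|\le1/2$, this is Taylor's theorem. Otherwise it holds because both are $O(1+|\delta_1|+|\delta_2|)$, since Lemma 1(b) gives $\tilde f_{TS}(x)\le C\hat f_b(x)$. Both kernels are at most $C/\sigma$ by Lemma 1(a). Thus (A2) with $p=4$ shows that Lemma 3 applies.

**Bias.** By Lemma 2,
$$\log m_1=\log f+\frac{a_1}fb+\left(\frac{a_2}f-\frac{a_1^2}{2f^2}\right)b^2+o(b^2),$$
and likewise for $m_2$ with $b/c$. Since $\alpha+(1-\alpha)/c=0$ and $\alpha+(1-\alpha)/c^2=-1/c$,
$$\theta=f+c^{-1}\{a_1^2/(2f)-a_2\}b^2+o(b^2).$$

**Variance.** For boundary $x$ we have $\sigma\asymp s$, so Lemma 3 gives the claim. For interior $x$, Lemma 1(d) and Scheffé's lemma give $\ell^*\to L=(\phi-c\phi_{1/c})/(1-c)$ in $L^1$. From $\int\phi_v\phi_{v'}=\{2\pi(v+v')\}^{-1/2}$ we get $\int L^2=\lambda(c)/(2\sqrt\pi)$. ∎

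### A.3 Proof of Theorem 2

Split the observations into a near zone $J$ and a far zone $F$, using a small fixed $\eta\in(0,1/2)$.

- *Case I* ($x_0>0$ or $r\ge1$): $J=[(1-\eta)x,(1+\eta)x]$, and $F$ is its complement.
- *Case II* ($x_0=0$ and $r=1/2$): $J=(0,\eta]$ and $F=(\eta,\infty)$. For RIG take $J=[2b,\eta]$ instead. The interval $(0,2b)$ is treated at the end.

Choose $\eta$ so that $f$ is bounded away from zero on a fixed compact interval containing $J$. Then $x\in J$, and for $u\in J$,
$$m(u)\asymp1,\qquad K_u(u)\ge1/C,\qquad \sup K_u\le C/\max(s,\sigma_u).\tag{A3}$$
These follow from Lemma 2, Lemma 1(c) and Lemma 1(a), respectively. For G and MG with $u<2b$, the last holds because a gamma density with scale $b$ and shape at least one is at most $1/b$.

Let $T_J$ and $T_F$ be the parts of the sum defining $\tilde f_{JLN}(x)$ with $X_i\in J$ and $X_i\in F$. Define
$$w=1_JK_x\frac{m(x)}m,\qquad\theta=Ew(X),\qquad M(v)=\int_J w(u)\frac{f(u)}{m(u)}K_u(v)\,du.$$

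**Lemma 4.** *For every sample, $0\le T_F\le Ce^{-1/(Cb)}\hat f_b(x)$.*

**Lemma 5.** *The function $\ell=w+\theta K_x/m(x)-M$ satisfies $E\ell(X)=\theta$ and $\|T_J-P_n\ell\|_2\le C/(ns)$.*

#### A.3.1 Proof of Lemma 4

For $u\in F$, put $t=u/x$ and $\Delta=d(t)/\epsilon_x$. Since $|t-1|\ge\eta$, Table 1 gives
$$Cd(t)\ge1+|\log t|+t^{2-2r}+\iota/t.$$
Hence $C\Delta\ge\max(1/\epsilon_x,1/\epsilon_u)$, and so $\Delta\ge1/(Cb)$ in both cases. If $|\log(v/u)|\le\tau\le1/2$, then Lemma 1(a) and (c) give
$$\frac{K_x(u)}{K_u(v)}\le Ct\,\epsilon_x^{-1/2}(1+\epsilon_u)e^{\iota\epsilon_u}\cdot e^{\tau^2/\epsilon_u-\gamma\Delta}.$$

Fix $\tau>0$ so small that $\tau^2/\epsilon_u\le\gamma\Delta/4$. The factor before the dot, even when multiplied by $e^{|\log t|}$, is at most $e^{o(\Delta)}$ uniformly on $F$. In Case I this is because $\epsilon_x\to0$. In Case II it is because $t\ge\eta/x\to\infty$ and $\Delta\ge t/(C\epsilon_x)$. Therefore
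$$K_x(u)/K_u(v)\le e^{-1/(Cb)-|\log t|}.$$

Cut $F$ into the cells $\{\nu\tau\le\log t<(\nu+1)\tau\}$, $\nu\in\mathbb Z$. If a cell contains $N$ observations, each of them satisfies $n\hat f_b(X_i)\ge N\min K_{X_i}(v)$, with the minimum over the observations $v$ in that cell. Whatever $N$ is, the cell therefore contributes at most $Ce^{-1/(Cb)-|\nu|\tau}\hat f_b(x)$. Sum over $\nu$. ∎

#### A.3.2 Proof of Lemma 5

We have $T_J=P_n[w\{1+\delta(x)\}/(1+\delta)]$, and the exact identity
$$\frac{1+\delta(x)}{1+\delta(u)}=1+\delta(x)-\delta(u)+\rho(u),\qquad\rho(u)=\frac{\delta(u)\{\delta(u)-\delta(x)\}}{1+\delta(u)}.$$

*The remainder.* Condition on $X_1=u\in J$. By (A2) and (A3), every $L^p$ norm of $\delta(x)$ and of $\delta(u)$ is $O\{(ns)^{-1/2}\}$. As $ns\ge\sqrt n$, the event $\delta(u)<-1/2$ has probability smaller than any power of $1/n$. On that event we still have $1+\delta(u)\ge K_u(u)/\{nm(u)\}\ge1/(Cn)$. Thus all moments of $1/\{1+\delta(u)\}$ are bounded, uniformly in $u$.

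Since $P_nw\le C\{1+\delta(x)\}$, the Cauchy–Schwarz inequality and then Hölder's inequality given $X_1$ yield
$$E(P_n[w\rho])^2\le CE\left[w(X_1)\{1+\delta(x)\}\rho(X_1)^2\right]\le C(ns)^{-2}.$$

*The linear term.* Write $P_n[w\{\delta(x)-\delta\}]=n^{-2}\sum_{i,i'}H(X_i,X_{i'})$, where
$$H(u,v)=w(u)\left\{\frac{K_x(v)}{m(x)}-\frac{K_u(v)}{m(u)}\right\}.$$
Here $EH(u,X)=0$ and $EH(X,v)=\ell(v)-w(v)$, so $E\ell(X)=\theta$. The function $D(u,v)=H(u,v)-EH(X,v)$ has mean zero in each argument, and
$$T_J-P_n\ell=P_n[w\rho]+n^{-2}\sum_{i,i'}D(X_i,X_{i'}).$$
Off-diagonal terms belonging to different pairs $\{i,i'\}$ are orthogonal. By (A3), the off-diagonal part therefore has second moment at most $2n^{-2}EH(X_1,X_2)^2\le C(ns)^{-2}$. The diagonal part is at most $C(1+P_nw)/(ns)$ in absolute value, and $\|P_nw\|_2\le C$. ∎

#### A.3.3 Completion of the Proof

By (A3) and Lemma 1(a),
$$M\le C\int_JK_x(u)\sigma_u^{-1}du\le C\sigma^{-1}\int k_{\epsilon_x}(t)t^{-r}dt\le C/\sigma.$$
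Thus $|\ell|\le C/\sigma$ and $\int|\ell|\le C$, and Lemma 3 applies to $T_J$. By Lemma 4, $\|T_F\|_2\le Ce^{-1/(Cb)}$. This is always $o(b^2)$, and it is $o(n^{-1/2})$ when $b\log n\to0$.

**Bias.** Under the stated condition, the expansion in Lemma 2 holds throughout $J$. Uniformly there,
$$f/m=1-bh+b^2g+o(b^2),\qquad g=h^2-a_2(\cdot,f)/f,$$
with $h\in C^2$ and $g$ continuous. Extend $h$ and $g$ to compactly supported functions with the same smoothness. The sixth moment bound gives $\int_FK_x=O(b^3)$, so Lemma 2 yields
$$\int_JK_x\frac fm=1-b\{h(x)+a_1(x,h)b\}+b^2g(x)+o(b^2)=\frac{f(x)}{m(x)}-a_1(x,h)b^2+o(b^2).$$
Multiplying by $m(x)=f(x)+O(b)$ gives $\theta=f(x)-f(x)a_1(x,h)b^2+o(b^2)$.

**Variance.** The boundary bound again follows from $\sigma\asymp s$. Let $x$ be interior. By Lemma 1(d) and Scheffé's lemma, $K_x^*\to\phi$ in $L^1$. Since $w^*\to\phi$ pointwise and $w^*\le CK_x^*$, also $w^*\to\phi$ in $L^1$. Consequently $\theta/m(x)\to1$ and $\int M^*=\int_Jwf/m\to1$.

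Substitute $u=x+\sigma y$ in $M$. Fatou's lemma and Lemma 1(d) give
$$\liminf M^*(z)\ge\int\phi(y)\phi(z-y)\,dy=\phi_2(z).$$
By Scheffé's lemma, $M^*\to\phi_2$ in $L^1$. Hence $\ell^*\to2\phi-\phi_2$, and $\int(2\phi-\phi_2)^2=\Lambda/(2\sqrt\pi)$. This proves the theorem, except for RIG in Case II.

**The RIG Kernel in Case II.** It remains to bound the variance of the part $T_0$ of the sum with $X_i<2b$. Put $w_0=1_{(0,2b)}K_xm(x)/m$ and $B=\sup_{u<2b}K_x(u)$. By Lemma 1(a), $\sigma B$ is bounded, and it tends to zero for interior $x$. It therefore suffices to show that $Var\,T_0\le C(B+1)/n$.

For $u<2b$, the formula $K_u(v)=\phi_{bv}(v+b-u)$ and the inequality $x\ge2b$ give
$$\inf_{[b,2b]}K_u\ge\frac1{Cb},\qquad K_x(u)\le eK_u(u)\le\frac Cb,\qquad\int_0^{2b}\!\!\int_0^\infty K_u(v)^2\,dv\,du\le C.$$
For the last bound, integrate first in $u$ when $v\le b$, and use $K_u(v)\le1/b$ when $v>b$. The first bound gives $m(u)\asymp1$, so $Var(P_nw_0)\le CB/n$.

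Let $\Omega$ be the event that $\delta(x)\le1$ and that $[b,2b]$ contains at least half its expected number of observations. By (A2), $P(\Omega^c)$ is smaller than any power of $1/n$. Always $T_0\le en\hat f_b(x)\le Cn^2$, so $\Omega^c$ is negligible. On $\Omega$ we have $1+\delta\ge1/C$ throughout $(0,2b)$, and Cauchy–Schwarz gives $(T_0-P_nw_0)^2\le CP_n[w_0\{\delta(x)^2+\delta^2\}]$. The expectation of the right side is at most
$$CB\int_0^{2b}\left\{\frac1{nb}+\frac1n\int K_u^2\right\}du\le \frac{CB}n.$$
Hence $\|T_0-P_nw_0\|_2^2\le C(B+1)/n$, as required. ∎

### A.4 Why the Restrictions Are Needed

These examples play no part in the proofs above. In the first two, $x$ is boundary, $f(0)>0$, and $W$ has density $k_{1/\kappa}$.

**MG near the Origin.** Let $\xi(z)=(1-z/2)_+^2$. The first two kernel moments give $m(u)=f(u)+b\xi(u/b)f'(u)+O\{b(u+b)\}$. Inserting this in the two expressions for $\theta$ shows that, up to $o(b)$, the TS and JLN biases are
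$$bf'(0)\frac{\xi(\kappa)-\xi(c\kappa)}{1-c}\qquad\text{and}\qquad bf'(0)\{\xi(\kappa)-E\xi(\kappa W)\}.$$
If $f'(0)\ne0$, the first has exact order $b$ for $\kappa<2/c$, and the second for $\kappa\ge2$.

**RIG near the Origin.** Take $x=b$ and fix $n$. For small $v$, all observations lie in $[v,2v]$ with probability at least $(v/C)^n$. On that event $K_x(X_i)\ge1$, whereas $\hat f_{b/c}(x)$ and every $\hat f_b(X_i)$ are at most $e^{-1/(Cv)}$. Letting $v\to0$ shows that both estimators have infinite mean.

For $\kappa>2$, Section A.3 gives $E\tilde f_{JLN}(x)=m(x)\int_0^\eta K_xf/m+o(1)$. Because the kernel loses mass for design points below $b$, this tends to $f(0)Ee^{2(1-\kappa W)_+}>f(0)$.

**Very Slow Smoothing Parameters.** Take the Gamma kernel and $x=1$. Let $f_0$ and $\psi$ be smooth densities supported in $[1/2,2]$ and $[0,1]$, with $f_0(1)>0$. For a rapidly increasing sequence $2\le u_1<u_2<\cdots$, set $n_\nu=\lceil e^{3\nu u_\nu}\rceil$ and
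$$f=\Big(1-\sum_\nu n_\nu^{-1}\Big)f_0+\sum_\nu n_\nu^{-1}\psi(\cdot-u_\nu),\qquad b=1/\nu\ \text{ for }n_\nu\le n<n_{\nu+1}.$$
Assumptions 1 and 2 hold. Consider $n=n_\nu$, put $V=u_{\nu-1}+1$, and allow constants to depend on $\nu$ and $V$ but not on $u_\nu$.

Let $A_0$ be the event that no observation exceeds $V$. Let $A_1$ be the event that exactly one does, and that it lies in $[u_\nu,u_\nu+1]$. Both have probability at least $1/C$. Couple the two conditional samples so that they differ in one observation, which equals $Y\in[u_\nu,u_\nu+1]$ under $A_1$. Call the resulting JLN estimates $Z_0$ and $Z_1$.

With probability tending to one as $u_\nu\to\infty$, a quarter of the common observations lie in $[1/2,2]$, so $\hat f_b\asymp1$ on $(0,V]$. The terms with $X_i\le V$ then change by $O(1/n)$ in total. Since $\sup_{v\le V}K_Y(v)$ decays faster than exponentially in $u_\nu$, we have $n\hat f_b(Y)\le C$. The term with $X_i=Y$ is therefore at least $K_1(Y)/C\ge n^{-1/3}/C$. It follows that
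$$n^{-2/3}\le CE(Z_1-Z_0)^2\le C\,Var\{\tilde f_{JLN}(1)\}.$$
Choosing each $u_\nu$ large enough makes $nb^{1/2}Var\{\tilde f_{JLN}(1)\}$ unbounded.
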